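\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algpseudocode,algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\matr}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\def\transp{^{\text{\sf T}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Limits of the singular value bound on the Hoffman constant for homogeneous inequality systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times n}$ have rank $n$, and suppose $A\transp y=0$ for some positive weights $y$ that sum to one. For the $\ell_2$ norm in $\R^n$ and the $\ell_\infty$ norm in $\R^m$, Pe\~na showed that all such weights bound the homogeneous Hoffman constant:
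\[
H_0(A)\le \frac{2}{\sigma_{\min}(\Diag(y)A)}.
\]
We study how tight this bound can be made. With the best weights, its worst-case ratio to $H_0(A)$ is $\Theta(\sqrt m)$ as a function of $m$, is $\Theta(n)$ as a function of $n$, and is $\Theta(\sqrt{n\ln m})$ when $n^{1+\epsilon}\le m\le e^n$ for a fixed $\epsilon>0$. With the analytic center weights of Pe\~na's procedure, and for $m\ge n+2\ge4$, the worst-case ratio is exactly $\sqrt2\,m$. Their worst-case loss against the best weights is exactly $m/2$, which corrects the previously stated factor $\sqrt m$. The best bound is NP-hard to approximate within any constant factor, but weights within a factor $10\sqrt n$ of it can be found by solving $O(n\ln m)$ convex programs.
\end{abstract}

\section{Introduction}

Hoffman's theorem~\cite{Hoff52} bounds the distance to a polyhedron by a multiple of the constraint violation. The size of that multiple governs the speed of projection methods and first-order methods for linear programming~\cite{ApplHLL23,LeveL10}, but the known algorithms that compute it are enumerative~\cite{KlatT95,PenaVZ21}. For a homogeneous system with solution set $P:=\{x:Ax\le0\}$, Pe\~na~\cite{Pena23} gave a tractable procedure that bounds the {\em homogeneous Hoffman constant}
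\[
H_0(A):=\sup_{u\in\R^n\setminus P}\frac{\dist(u,P)}{\dist(Au,\R^m_-)}.
\]
As in that procedure, $\R^n$ carries the $\ell_2$ norm and violations in $\R^m$ are measured in the $\ell_\infty$ norm.

The procedure splits the rows of $A$ into those that hold with equality on all of $P$ and the others. This paper concerns the bound for the first group. We therefore assume that the set of {\em weights}
\[
\Y(A):=\{y\in\R^m_{++}:A\transp y=0,\ \1\transp y=1\}
\]
is nonempty, so that $P=\ker A$. Passing to orthonormal coordinates in the row space of $A$ changes neither $H_0(A)$, nor $\Y(A)$, nor the positive singular values used below. Hence we also assume that $A$ has rank $n\ge1$. Let $\A_{m,n}$ be the set of $m\times n$ matrices with these two properties. It is nonempty exactly when $m>n$.

Write $Y:=\Diag(y)$. Inequality (3) of~\cite{Pena23} is the {\em singular value bound}
\[
H_0(A)\le U(A,y):=\frac{2}{\sigma_{\min}(YA)}\quad\text{for all } y\in\Y(A).
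\]
Step 3 of~\cite{Pena23} evaluates it at the {\em analytic center} $\bar y$, the maximizer of $\sum_i\ln y_i$ over $\Y(A)$. Two assertions are made there, without proof, about the best bound
\[
U_*(A):=\inf_{y\in\Y(A)}U(A,y).
\]
The first is that $U_*(A)$ is difficult to compute. The second is that $U(A,\bar y)\le\sqrt m\,U_*(A)$. No guarantee is given on how close either quantity is to $H_0(A)$.

\medskip

Our goal is to find how far the singular value bound can be improved by the choice of weights. This is measured by
\[
\rho(m,n):=\sup_{A\in\A_{m,n}}\frac{U_*(A)}{H_0(A)}.
\]
We proceed in three steps.

\medskip

First, we determine the worst case of the analytic center. For $m\ge n+2\ge4$,
\[
\sup_{A\in\A_{m,n}}\frac{U(A,\bar y)}{H_0(A)}=\sqrt2\,m
\qquad\text{and}\qquad
\sup_{A\in\A_{m,n}}\frac{U(A,\bar y)}{U_*(A)}=\frac m2.
\]
(See Theorem~\ref{thm.center}.) Thus the second assertion above fails for every $m\ge5$. The validity of the bounds in~\cite{Pena23} is not affected.

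\medskip

Second, we prove our main result: for all $m>n\ge1$,
\begin{equation}\label{eq.main}
\frac12\sqrt{n\min\{n,\ln(2m/n)\}}\;\le\;\rho(m,n)\;\le\;\min\left\{4\sqrt{2m},\ 40\sqrt{n\ln(2m)},\ 20n\right\}.
\end{equation}
(See Theorem~\ref{thm.main}.) So suitable weights replace the linear dependence on $m$ by a square root, and they also give a guarantee that does not depend on $m$ at all. Neither order can be improved. The two sides of~\eqref{eq.main} agree up to a constant factor when $m=O(n)$ and when $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. Between these ranges we leave a gap of at most $O(\sqrt{\ln n})$.

\medskip

Third, we consider computation. It is NP-hard to approximate $U_*(A)$ within any constant factor, which confirms the first assertion above. (See Proposition~\ref{prop.hard}.) On the other hand, a procedure that starts at $\bar y$ and solves $O(n\ln m)$ convex programs finds weights with $U(A,y)\le10\sqrt n\,U_*(A)$. The same weights achieve the last two upper bounds in~\eqref{eq.main}. (See Theorem~\ref{thm.algo}.) We assume that these convex programs are solved exactly.

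\medskip

Our arguments take place in the polytope
\[
X:=\{x\in\R^n:Ax\le\1\},\qquad\text{with slacks } s(x):=\1-Ax.
\]
Since $P=\{0\}$, we have $H_0(A)=\max_{x\in X}\|x\|$. This connects the problem with several lines of earlier work.

The radius of a polytope can be estimated within a factor $\sqrt n$ by $2n$ linear programs, and slightly better with more work~\cite{BrieGKKLS01}. We do not improve on those estimates. In fact~\eqref{eq.main} shows that no choice of weights matches them in the worst case as $n$ and $m/n$ grow. What the weights offer is a certificate that is checked by linear algebra alone and that bounds the distance to $P$ by an {\em average} violation; see~\eqref{eq.average}.

The order $m$ upper bound for the analytic center is in substance Sonnevend's ellipsoidal approximation~\cite{Sonn86}. Theorem~\ref{thm.center} adds the exact constants and the examples that attain them. When the rows of $A$ come in opposite pairs, the equation $A\transp y=0$ is easy to meet. In that case the last two upper bounds in~\eqref{eq.main} follow, up to constants, from spectral sparsification~\cite{BatsSS12} and the rounding argument of~\cite{NemiRT99}. Gluskin and Litvak~\cite{GlusL12} used sparsification in a similar way to bound the vertex index of symmetric bodies. For general $A$, that equation is the main obstacle. The sparsifications of John decompositions in~\cite{FrieY19,Sriv12} restore it by translating the vectors, which is not allowed here. We combine a shifted spectral barrier, in the spirit of~\cite{BatsSS12}, with a second potential built from maximum volume inscribed ellipsoids~\cite{KhacT93,TaraKE88}. Measuring the effect of an added constraint by a log-determinant is familiar from Vaidya's method~\cite{Vaid96}.

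\medskip

Throughout, $a_1\transp,\dots,a_m\transp$ are the rows of $A$, an unmarked vector norm is Euclidean, $\B$ is the unit ball, and $\|\cdot\|_F$ is the Frobenius norm. We often use the identity $y\transp s(x)=\1\transp y$, which holds for all $x$ when $A\transp y=0$. We also use that for a symmetric matrix $E\succeq0$,
\[
z+E\B\subseteq X\iff\|Ea_i\|\le s_i(z)\ \text{ for } i=1,\dots,m.
\]

A small example shows what goes wrong at the analytic center. Let
\[
A\transp=\matr{1&-1&0&0&0&0\\0&0&20&20&-20&-20}.
\]
Then $\bar y=\frac16\1$ and $\sigma_{\min}(\bar YA)=\sqrt2/6$. The last four rows receive most of the weight although they need very little. For $y=\frac1{40}(18,18,1,1,1,1)\transp$ we get $\sigma_{\min}(YA)=9\sqrt2/20$. Hence $U(A,\bar y)/U(A,y)=2.7>\sqrt6$.

\section{Limits of the bound $U(A,y)$}\label{sec.limits}

\subsection{The bound at the analytic center}

We begin with two geometric lower bounds that hold for all weights.

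\begin{proposition}\label{prop.geometry}
Suppose $A\in\A_{m,n}$ and $y\in\Y(A)$. Then
\begin{itemize}
\item[(a)] $U(A,y)\ge\sqrt2\,\diam X$.
\item[(b)] $U(A,y)\ge2\tr E$ whenever $E\succeq0$ and $z+E\B\subseteq X$ for some $z$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\sigma:=\sigma_{\min}(YA)$.

(a) For $u\in\R^n$ the entries of $YAu$ sum to zero. Hence its positive and negative parts both have $\ell_1$ norm $y\transp(Au)^+$, and so
\begin{equation}\label{eq.average}
\sigma\|u\|\le\|YAu\|\le\sqrt2\;y\transp(Au)^+.
\end{equation}
If $u=x-x'$ with $x,x'\in X$, then $(Au)^+\le s(x')$ and $y\transp s(x')=1$. Thus $\sigma\diam X\le\sqrt2$.

(b) Let $G$ be the pseudoinverse of $YA$. Then $GYA=I$, and the columns $g_i$ of $G$ have norm at most $1/\sigma$. Therefore
\[
\tr E=\tr(GYAE)=\sum_{i}y_i\,a_i\transp Eg_i\le\frac1\sigma\sum_iy_is_i(z)=\frac1\sigma.\qedhere
\]
\end{proof}

Since $0\in X$, we have $H_0(A)\le\diam X\le2H_0(A)$. In particular, the numerator $2$ in the singular value bound could be lowered to $\sqrt2$. We keep the normalization of~\cite{Pena23}.

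The optimality conditions for $\bar y$ say that $1/\bar y_i=\lambda-a_i\transp v$ for some $\lambda\in\R$ and $v\in\R^n$. Multiplying by $\bar y_i$ and summing gives $\lambda=m$. Hence $\bar z:=v/m$ lies in $\inte X$ and
\begin{equation}\label{eq.center}
\bar y_i=\frac1{m\,s_i(\bar z)},\qquad i=1,\dots,m.
\end{equation}

\begin{theorem}\label{thm.center}
Every $A\in\A_{m,n}$ satisfies
\[
U(A,\bar y)\le\sqrt2\,m\,H_0(A)\qquad\text{and}\qquad U(A,\bar y)\le\frac m2\,U_*(A).
\]
If $n\ge2$ and $m\ge n+2$, then neither factor can be replaced by a smaller one.
\end{theorem}
\begin{proof}
Let $\sigma:=\sigma_{\min}(\bar YA)$ and let $h$ be a unit vector with $\|\bar YAh\|=\sigma$. Put $q:=m\bar YAh$, so that $q_i=a_i\transp h/s_i(\bar z)$ by~\eqref{eq.center}. The vector $q$ is nonzero and its entries sum to zero. Hence $\alpha:=\max_iq_i$ and $\beta:=\max_i(-q_i)$ are positive, and
\[
2\alpha\beta\le\alpha^2+\beta^2\le\|q\|^2=m^2\sigma^2.
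\]
Both $\bar z+h/\alpha$ and $\bar z-h/\beta$ belong to $X$. It follows that
\[
\diam X\ge\frac1\alpha+\frac1\beta\ge\frac2{\sqrt{\alpha\beta}}\ge\frac{2\sqrt2}{m\sigma}=\frac{\sqrt2}{m}\,U(A,\bar y).
\]
The two inequalities now follow from $\diam X\le2H_0(A)$ and Proposition~\ref{prop.geometry}(a).

For sharpness, choose $C\in\R^{(m-2)\times(n-1)}$ of rank $n-1$ with $C\transp\1=0$. This is possible because $m-2\ge n$. For $L>1$ let
\[
A_L:=\matr{1&0\\-1&0\\0&LC}.
\]
The uniform vector $\frac1m\1$ lies in $\Y(A_L)$, so it is the analytic center. Thus $U(A_L,\bar y)=\sqrt2\,m$ for all large $L$. As $L\to\infty$, the polytope $X$ shrinks to $[-1,1]\times\{0\}$, so $H_0(A_L)\to1$.

Finally, let $\delta:=L^{-1/2}$. Let $y$ give weight $(1-\delta)/2$ to each of the first two rows and weight $\delta/(m-2)$ to each of the others. Then $y\in\Y(A_L)$ and
\[
\sigma_{\min}(YA_L)=\min\left\{\frac{1-\delta}{\sqrt2},\ \frac{\sqrt L\,\sigma_{\min}(C)}{m-2}\right\}\to\frac1{\sqrt2}.
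\]
Hence $U(A_L,\bar y)/U(A_L,y)\to m/2$.
\end{proof}

\subsection{Lower bounds for general weights}

The next examples defeat every choice of weights. One is a thin simplex, and the others are products of approximate balls.

\begin{proposition}\label{prop.lower}
Suppose $m>n\ge1$. Then
\begin{itemize}
\item[(a)] $\rho(m,n)\ge2\sqrt n$.
\item[(b)] $\rho(m,n)\ge\sqrt{nk/2}$ for every integer $k$ with $1\le k\le n$ and $3^kn\le m$.
\item[(c)] $\sup_{m'>n}\rho(m',n)\ge2n$.
\end{itemize}
\end{proposition}
\begin{proof}
Appending zero rows to a matrix leaves $H_0$ unchanged. It does not decrease $U_*$, since the weight on zero rows can be discarded and the remaining weights scaled up. So it suffices to give examples with at most $m$ rows.

(a) Choose $V\in\R^{(n+1)\times n}$ whose columns form a basis of $\1^\perp$. Let the first column have entries in $\{0,\pm1\}$, at least $n$ of them nonzero, and let the other columns be arbitrarily short. The largest singular value of $V$ is at least $\sqrt n$, while the largest norm of a row $v_j\transp$ of $V$ is arbitrarily close to one.

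Let $A:=-(n+1)V(V\transp V)^{-1}$. Then $AV\transp=\1\1\transp-(n+1)I$, that is, $s(v_j)=(n+1)e_j$. Hence $X$ is the simplex with vertices $v_1,\dots,v_{n+1}$ and $H_0(A)=\max_j\|v_j\|$. The only element of $\Y(A)$ is the uniform vector, for which $YA=-V(V\transp V)^{-1}$. Thus $U_*(A)=2\sigma_{\max}(V)\ge2\sqrt n$.

(b) We use the standard construction of nets in coordinate blocks. Split the coordinates into $t:=\lceil n/k\rceil\le\min\{n,2n/k\}$ blocks of size at most $k$. On the unit sphere of each block, take a maximal set of points with pairwise distances at least one. A comparison of volumes shows that it has at most $3^k$ points. By maximality, every unit vector in the block has inner product at least $1/2$ with one of them.

Let the rows of $A$ be all these points. There are at most $3^kn$ of them. Each block of any $x\in X$ has norm at most $2$. So $X$ is bounded, which means that $A$ has rank $n$ and $\Y(A)\ne\emptyset$, and $H_0(A)\le2\sqrt t$. The rows are unit vectors, so $\B\subseteq X$ and Proposition~\ref{prop.geometry}(b) gives $U_*(A)\ge2n$. Therefore $U_*(A)/H_0(A)\ge n/\sqrt t\ge\sqrt{nk/2}$.

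(c) Let the rows of $A$ form an increasingly fine net of the unit sphere in $\R^n$. Then $H_0(A)\to1$, while $U_*(A)\ge2n$ as in (b).
\end{proof}

There is also a computational limit. Its source is that $U_*$ encodes the minimization of $\sum_j|\xi_j|^{2/3}$ over an affine subspace, a problem known to be NP-hard~\cite{GeJY11}. We obtain a gap from label cover, following the linear encoding of~\cite{AroraBSS97}.

An instance of {\em label cover} consists of a bipartite graph with sides $\mathcal V$ and $\mathcal V'$, in which all vertices of $\mathcal V$ have the same positive degree, and a map $\pi_e:\Lambda\to\Lambda'$ for each edge $e$. A labeling assigns elements of $\Lambda$ to $\mathcal V$ and elements of $\Lambda'$ to $\mathcal V'$. It satisfies $e=(v,v')$ if $\pi_e$ sends the label of $v$ to the label of $v'$. By~\cite{AroraLMSS98,Raz98}, for each $\delta>0$ there are finite sets $\Lambda,\Lambda'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\delta$ of them.

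\begin{proposition}\label{prop.hard}
For every fixed $\kappa\ge1$, it is NP-hard to approximate $U_*(A)$ within a factor $\kappa$, given a rational matrix $A\in\A_{m,n}$ with $m$ and $n$ part of the input.
\end{proposition}
\begin{proof}
Given a label cover instance, let $K:=|\mathcal V|$ and $k:=K|\Lambda|$. Consider the following linear equations in $\xi=(\xi_v)_{v\in\mathcal V}\in\R^k$, where $\xi_v\in\R^\Lambda$. The entries of each $\xi_v$ sum to one, and for each $v'\in\mathcal V'$ the vector
\[
\eta_{v'}:=\Big(\sum_{\alpha:\,\pi_e(\alpha)=\beta}\xi_{v,\alpha}\Big)_{\beta\in\Lambda'}
\]
is the same for all edges $e=(v,v')$ at $v'$. A labeling that satisfies all edges gives a solution in $\{0,1\}^k$ with $K$ ones. So we may assume that the equations are consistent. Gaussian elimination brings them to the form $C_1\transp\xi=e_1$ with $C_1\in\R^{k\times n}$ of rank $n$.

Let $C$ be obtained by multiplying columns $2,\dots,n$ of $C_1$ by
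\[
L:=4k\big(1+\tr(C_1\transp C_1)^{-1}\big)\ge\frac{4k}{\sigma_{\min}(C_1)}.
\]
The system $C\transp\xi=e_1$ has the same solutions. Let $A:=\matr{C\\-C}\in\A_{2k,n}$.

Suppose some labeling satisfies all edges, and let $\xi\in\{0,1\}^k$ be the associated solution. Take $y:=(y',y')$ with $y':=\frac14(\xi/K+\1/k)$. For $x=(x_1,\tilde x)\in\R\times\R^{n-1}$ we have
\[
|x_1|=|\xi\transp Cx|\le4K^{3/2}\|YAx\|
\quad\text{and}\quad
L\,\sigma_{\min}(C_1)\|\tilde x\|\le\|Cx\|\le4k\|YAx\|.
\]
Thus $\|x\|\le5K^{3/2}\|YAx\|$ and $U_*(A)\le10K^{3/2}$.

Conversely, suppose $U(A,y)\le2(cK)^{3/2}$ for some $c\ge1$ and $y=(y',y'')\in\Y(A)$. Let $w:=y'+y''$ and $W:=\Diag(w)$. Since $\sigma_{\min}(WC)\ge\sigma_{\min}(YA)$, there is $\zeta$ with $C\transp W\zeta=e_1$ and $\|\zeta\|\le(cK)^{3/2}$. By H\"older's inequality, the solution $\xi:=W\zeta$ satisfies
\[
\sum_j|\xi_j|^{2/3}\le\Big(\sum_jw_j\Big)^{2/3}\Big(\sum_j\zeta_j^2\Big)^{1/3}\le cK.
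\]
Hence at least half of the $v\in\mathcal V$ have $\sum_\alpha|\xi_{v,\alpha}|^{2/3}\le2c$. For such a $v$ we have $\|\xi_v\|_1\le(2c)^{3/2}$. For each of its neighbors $v'$, subadditivity of $|\cdot|^{2/3}$ gives
\[
1\le\|\eta_{v'}\|_1\le\|\eta_{v'}\|_\infty^{1/3}\sum_\beta|\eta_{v',\beta}|^{2/3}\le2c\,\|\eta_{v'}\|_\infty^{1/3}.
\]
Label each $v'$ by a coordinate where $|\eta_{v'}|$ is largest. Label each $v$ by $\alpha$ with probability $|\xi_{v,\alpha}|/\|\xi_v\|_1$. An edge $(v,v')$ is then satisfied with probability at least $\|\eta_{v'}\|_\infty/\|\xi_v\|_1$, which is at least $(2c)^{-9/2}$ for half of the edges.

Consequently, if $\delta<\frac12(2c)^{-9/2}$, then instances of the second kind have $U_*(A)\ge2(cK)^{3/2}$. Choosing $c$ with $c^{3/2}>5\kappa^2$ completes the reduction.
\end{proof}

\subsection{Upper bounds for the best weights}

We now construct good weights. The first proposition removes the equation $A\transp y=0$ from the problem, in exchange for a bound on the weighted slack over all of $X$.

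\begin{proposition}\label{prop.complete}
Suppose $A\in\A_{m,n}$, $w\in\R^m_{++}$, $W:=\Diag(w)$, and $\gamma,c>0$ satisfy
\[
A\transp W^2A\succeq\gamma I\qquad\text{and}\qquad w\transp s(x)\le c\ \text{ for all }x\in X.
\]
Then the linear program
\begin{equation}\label{eq.LP}
\min\{\1\transp v:v\ge w,\ A\transp v=0\}
\end{equation}
has an optimal solution $v$ with $\1\transp v\le c$. The weights $y:=v/\1\transp v$ satisfy $U(A,y)\le2c/\sqrt\gamma$.
\end{proposition}
\begin{proof}
By linear programming duality,
\[
\min\{\1\transp\xi:\xi\ge0,\ A\transp\xi=-A\transp w\}=\max\{-w\transp Ax:x\in X\}.
\]
Substituting $v=w+\xi$ shows that the optimal value of~\eqref{eq.LP} is $\max_{x\in X}w\transp s(x)\le c$. Hence $y\ge w/c$ and $A\transp Y^2A\succeq(\gamma/c^2)I$.
\end{proof}

To obtain a bound of order $\sqrt m$, we perturb the logarithmic barrier of $X$ by a concave quadratic. The second-order optimality condition then supplies the singular value estimate.

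\begin{proposition}\label{prop.sqrtm}
Every $A\in\A_{m,n}$ satisfies $U_*(A)\le4\sqrt{2m}\,H_0(A)$.
\end{proposition}
\begin{proof}
Let $\gamma:=m/(2H_0(A)^2)$. The function
\[
x\mapsto-\sum_{i=1}^m\ln s_i(x)-\frac\gamma2\|x\|^2
\]
tends to $+\infty$ at the boundary of the bounded set $X$. So it has a minimizer $z\in\inte X$. With $w_i:=1/s_i(z)$, the first- and second-order optimality conditions read
\[
A\transp w=\gamma z\qquad\text{and}\qquad A\transp W^2A\succeq\gamma I.
\]
For $x\in X$ it follows that
\[
w\transp s(x)=m+\gamma\ip{z}{z-x}\le m+2\gamma H_0(A)^2=2m.
\]
Proposition~\ref{prop.complete} gives $U_*(A)\le4m/\sqrt\gamma=4\sqrt{2m}\,H_0(A)$.
\end{proof}

When $m$ is much larger than $n$, we compare $U(A,y)$ with an ellipsoid inscribed in $X$. The size of such an ellipsoid is controlled by the following Gaussian version of the rounding argument in~\cite{NemiRT99}.

\begin{proposition}\label{prop.ellipsoid}
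Suppose $A\in\A_{m,n}$, $E\succeq0$, and $z+E\B\subseteq X$ with $z\in\inte X$. Then
\[
\|E\|_F\le\min\left\{\sqrt n,\ 2\sqrt{\ln(2m)}\right\}H_0(A).
\]
\end{proposition}
\begin{proof}
Let $\mu(h):=\max_i|a_i\transp h|/s_i(z)$. For $h\ne0$ both points $z\pm h/\mu(h)$ lie in $X$, so $\|h\|\le H_0(A)\mu(h)$. Since $\mu(Eu)\le\|u\|$, every column of $E$ has norm at most $H_0(A)$. This gives the first bound.

For the second, let $g$ be a standard Gaussian vector in $\R^n$. The variables $\xi_i:=a_i\transp Eg/s_i(z)$ are centered normal with variance at most one, so $\mathbb E\,e^{\xi_i^2/4}\le\sqrt2$. By Jensen's inequality,
\[
\mathbb E\max_i\xi_i^2\le4\ln\sum_i\mathbb E\,e^{\xi_i^2/4}\le4\ln(2m).
\]
Therefore $\|E\|_F^2=\mathbb E\|Eg\|^2\le H_0(A)^2\,\mathbb E\max_i\xi_i^2\le4\ln(2m)H_0(A)^2$.
\end{proof}

Section~\ref{sec.procedure} constructs, for every $A\in\A_{m,n}$, weights $y$ and an ellipsoid $z+E\B\subseteq X$ with $z\in\inte X$ such that $U(A,y)\le20\sqrt n\,\|E\|_F$. With that construction, which is stated as Theorem~\ref{thm.algo}, we obtain the main result.

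\begin{theorem}\label{thm.main}
For all $m>n\ge1$,
\[
\frac12\sqrt{n\min\{n,\ln(2m/n)\}}\le\rho(m,n)\le\min\left\{4\sqrt{2m},\ 40\sqrt{n\ln(2m)},\ 20n\right\}.
\]
Moreover,
\[
2\sqrt{m-1}\le\max_{n'<m}\rho(m,n')\le4\sqrt{2m}
\qquad\text{and}\qquad
2n\le\sup_{m'>n}\rho(m',n)\le20n.
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Propositions~\ref{prop.sqrtm} and~\ref{prop.ellipsoid} and Theorem~\ref{thm.algo}. The lower bounds in the second display follow from parts (a) and (c) of Proposition~\ref{prop.lower}.

For the remaining inequality, let $\ell:=\min\{n,\ln(2m/n)\}$. If $\ell\le16$, then $\frac12\sqrt{n\ell}\le2\sqrt n$ and Proposition~\ref{prop.lower}(a) applies. If $\ell>16$, let $k:=\lceil\ell/2\rceil\le n$. Then $3^k\le3^{\ell/2+1}\le e^\ell/2\le m/n$, and Proposition~\ref{prop.lower}(b) gives $\rho(m,n)\ge\frac12\sqrt{n\ell}$.
\end{proof}

We do not know whether the lower bound also has the correct order when $m/n\to\infty$ and $m=n^{1+o(1)}$.

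\section{A computable procedure to choose the weights}\label{sec.procedure}

Fix $A\in\A_{m,n}$. The procedure maintains a vector $w\in\R^m_{++}$ that need not satisfy $A\transp w=0$. It tracks one potential for each hypothesis of Proposition~\ref{prop.complete}. The first potential selects a center of $X$ and the second selects the shape of an ellipsoid. If the resulting ellipsoid violates a constraint of $X$, then we raise the weight of that constraint. Otherwise the ellipsoid certifies that $w$ is good.

\subsection*{Step 1: a center for the current weights}

For $x\in\inte X$ let
\[
J(x):=\max\{\ln\det E:E\succ0,\ \|Ea_i\|\le s_i(x)\text{ for } i=1,\dots,m\}.
\]
Up to an additive constant, this is the logarithm of the largest volume of an ellipsoid in $X$ centered at $x$. The maximum is attained because $A$ has rank $n$.

The key fact is that $J$ is at least as concave as the logarithm of each single slack, although it scales like $n$ such logarithms rather than $m$. The proof uses ellipsoids constrained by products of slacks at two points, a device that appears in~\cite{KhacT93}.

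\begin{proposition}\label{prop.J}
The function $J$ has the following properties.
\begin{itemize}
\item[(a)] $J((1-t)z+tx)\ge J(z)+n\ln(1-t)$ for $z\in\inte X$, $x\in X$, and $0\le t<1$.
\item[(b)] For each $i$, the function $J-\ln s_i$ is concave on $\inte X$. In particular, $J$ is concave.
\end{itemize}
\end{proposition}
\begin{proof}
If $s(x')\ge\lambda s(z)$ with $\lambda>0$, then scaling an optimal $E$ at $z$ gives $J(x')\ge J(z)+n\ln\lambda$. This proves (a) and shows that $J$ is continuous. So for (b) it suffices to prove midpoint concavity.

Let $x_0,x_1\in\inte X$ have optimal matrices $E_0,E_1$. Put $x:=(x_0+x_1)/2$ and $d:=(x_1-x_0)/2$. By simultaneous diagonalization, $E_0^2=RR\transp$ and $E_1^2=RD^2R\transp$ with $R$ nonsingular and $D$ positive diagonal. The matrix $G:=RDR\transp$ has $\det G=\det E_0\det E_1$. For every $j$, the Cauchy--Schwarz inequality gives
\[
a_j\transp Ga_j\le\|R\transp a_j\|\,\|DR\transp a_j\|\le s_j(x_0)s_j(x_1)=s_j(x)^2-(a_j\transp d)^2.
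\]
Hence $(G+dd\transp)^{1/2}$ is feasible in the definition of $J(x)$, and
\[
2J(x)\ge\ln\det(G+dd\transp)=J(x_0)+J(x_1)+\ln(1+d\transp G^{-1}d).
\]
Furthermore, $(a_i\transp d)^2\le(a_i\transp Ga_i)(d\transp G^{-1}d)\le s_i(x_0)s_i(x_1)\,d\transp G^{-1}d$. It follows that
\[
1+d\transp G^{-1}d\ge1+\frac{(a_i\transp d)^2}{s_i(x_0)s_i(x_1)}=\frac{s_i(x)^2}{s_i(x_0)s_i(x_1)}.
\]
The last two displays give the midpoint concavity of $J-\ln s_i$.
\end{proof}

For $w\in\R^m_{++}$ define the first potential
\begin{equation}\label{eq.Phi}
\Phi(w):=\max_{x\in\inte X}\left\{3n\ln(w\transp s(x))+J(x)\right\}.
\end{equation}
This is a convex program in the variables $(x,E)$. It amounts to maximizing $(w\transp s(x))^{3n}\det E$ over the compact set of pairs with $E\succeq0$ and $x+E\B\subseteq X$, so the maximum is attained. Scaling $w$ does not change the maximizers.

\begin{proposition}\label{prop.Phi}
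Suppose $z$ attains the maximum in~\eqref{eq.Phi} and $w\transp s(z)=3n$. Then
\begin{itemize}
\item[(a)] $w\transp s(x)\le4n$ for all $x\in X$.
\item[(b)] $\Phi\big(w+\frac t{s_i(z)}e_i\big)\le\Phi(w)-\ln(1-t)$ for all $i$ and $0\le t<1$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $x\in\inte X$ and let $J'$ be the one-sided derivative of the concave function $J$ at $z$ in the direction $x-z$. The optimality of $z$ and the normalization of $w$ give
\[
w\transp s(x)-3n+J'\le0.
\]
Proposition~\ref{prop.J}(a) implies $J'\ge-n$. This proves (a) on $\inte X$, and hence on $X$.

For (b), let $r:=s_i(x)/s_i(z)$. The derivative of $\ln s_i$ at $z$ in the direction $x-z$ is $r-1$. So the concavity of $J-\ln s_i$ yields
\[
J(x)\le J(z)+J'+\ln r-r+1\le J(z)+3n-w\transp s(x)+\ln r-r+1.
\]
Write $w^+:=w+\frac t{s_i(z)}e_i$. By the concavity of the logarithm,
\[
3n\ln\big((w^+)\transp s(x)\big)\le3n\ln(3n)+w\transp s(x)+tr-3n.
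\]
Adding these inequalities and using $\Phi(w)=3n\ln(3n)+J(z)$, we get
\[
3n\ln\big((w^+)\transp s(x)\big)+J(x)\le\Phi(w)+\ln r-(1-t)r+1\le\Phi(w)-\ln(1-t).
\]
Maximizing over $x$ gives (b).
\end{proof}

\subsection*{Step 2: an ellipsoid for the current weights}

Let $M:=A\transp W^2A$ and define the second potential
\begin{equation}\label{eq.Psi}
\Psi(w):=\max_{0<\gamma<\lambda_{\min}(M)}\left\{\frac12\ln\det(M-\gamma I)+n\ln\gamma\right\}.
\end{equation}
The objective is strictly concave in $\gamma$ and tends to $-\infty$ at both ends of the interval. Its maximizer is characterized by
\begin{equation}\label{eq.gamma}
\gamma\tr\Sigma=2n,\qquad\text{where }\Sigma:=(M-\gamma I)^{-1}.
\end{equation}
The candidate ellipsoid is $z+E\B$, where $z$ comes from Step 1 and $E:=\left(\frac2{25}\Sigma\right)^{1/2}$.

The function $\Psi$ is nondecreasing in each $w_i$. Replacing $w$ by $\lambda w$ adds $3n\ln\lambda$ to both $\Phi$ and $\Psi$. Therefore
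\[
f(w):=\Psi(w)-\Phi(w)
\]
is invariant under scaling.

\subsection*{Step 3: update of one weight}

A violated constraint lets us increase $f$ by a constant, and the total increase available from the analytic center is $O(n\ln m)$.

\begin{proposition}\label{prop.progress}
Suppose $z$ attains the maximum in~\eqref{eq.Phi} and $w\transp s(z)=3n$. Let $E$ be as in Step 2.
\begin{itemize}
\item[(a)] If $\|Ea_i\|>s_i(z)$, then $w^+:=w+\frac2{5s_i(z)}e_i$ satisfies $f(w^+)\ge f(w)+\frac1{27}$.
\item[(b)] $f(w)\le f(\bar y)+3n\ln(4m)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The hypothesis says that $a_i\transp\Sigma a_i>\frac{25}2s_i(z)^2$. The update increases $M$ by at least $\frac4{25s_i(z)^2}a_ia_i\transp$ in the semidefinite order. Keeping the same $\gamma$ in~\eqref{eq.Psi}, we obtain
\[
\Psi(w^+)\ge\Psi(w)+\frac12\ln\left(1+\frac{4\,a_i\transp\Sigma a_i}{25\,s_i(z)^2}\right)\ge\Psi(w)+\frac12\ln3.
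\]
Proposition~\ref{prop.Phi}(b) with $t=2/5$ gives $\Phi(w^+)\le\Phi(w)+\ln(5/3)$. Hence $f$ increases by at least $\frac12\ln\frac{27}{25}\ge\frac1{27}$.

(b) Apply Proposition~\ref{prop.Phi}(a) at the point $\bar z$ of~\eqref{eq.center}. It gives $w_is_i(\bar z)\le4n$ for all $i$, that is, $w\le4nm\,\bar y$. Thus
\[
\Psi(w)\le\Psi(\bar y)+3n\ln(4nm).
\]
Since $\bar y\transp s(x)=1$ for all $x$, we have $\Phi(\bar y)=J(z_*)$ for a maximizer $z_*$ of $J$. Evaluate the objective in~\eqref{eq.Phi} at $(z+z_*)/2$ and use Proposition~\ref{prop.J}(a). This gives
\[
\Phi(w)\ge3n\ln(3n/2)+\Phi(\bar y)-n\ln2.
\]
Subtracting, $f(w)-f(\bar y)\le3n\ln(8m/3)+n\ln2\le3n\ln(4m)$.
\end{proof}

\subsection*{The complete procedure}

Algorithm~\ref{the.algo} repeats the three steps until the ellipsoid fits in $X$. One linear program then restores the equation $A\transp y=0$.

\begin{algorithm}[ht]
\caption{Weights for the singular value bound}\label{the.algo}
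\begin{algorithmic}[1]
\State {\bf input:} $A\in\A_{m,n}$
\State let $w:=\bar y$, the analytic center of $\Y(A)$
\Loop
\State find a maximizer $z$ in~\eqref{eq.Phi} and rescale $w$ so that $w\transp s(z)=3n$
\State find $\gamma$ and $\Sigma$ from~\eqref{eq.gamma} and let $E:=\left(\frac2{25}\Sigma\right)^{1/2}$
\If{$\|Ea_i\|>s_i(z)$ for some $i$}
\State increase $w_i$ by $2/(5s_i(z))$ for one such $i$
\Else
\State find an optimal solution $v$ of~\eqref{eq.LP}
\State {\bf return} $y:=v/\1\transp v$ together with $z$ and $E$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.algo}
Suppose $A\in\A_{m,n}$ and the subproblems in Algorithm~\ref{the.algo} are solved exactly. Then the algorithm stops after at most $81n\ln(4m)$ updates. Its output satisfies $y\in\Y(A)$, $z\in\inte X$, $z+E\B\subseteq X$, and
\[
2\|E\|_F\le U_*(A)\le U(A,y)\le20\sqrt n\,\|E\|_F.
\]
In particular,
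\[
U(A,y)\le10\sqrt n\,U_*(A)
\qquad\text{and}\qquad
U(A,y)\le\min\left\{20n,\ 40\sqrt{n\ln(2m)}\right\}H_0(A).
\]
\end{theorem}
\begin{proof}
The bound on the number of updates follows from Proposition~\ref{prop.progress} and the scale invariance of $f$. The stopping rule says that $z+E\B\subseteq X$. So Proposition~\ref{prop.geometry}(b) gives $U_*(A)\ge2\tr E\ge2\|E\|_F$.

At termination $A\transp W^2A\succeq\gamma I$, and $w\transp s(x)\le4n$ on $X$ by Proposition~\ref{prop.Phi}(a). By~\eqref{eq.gamma},
\[
\|E\|_F^2=\frac2{25}\tr\Sigma=\frac{4n}{25\gamma}.
\]
Proposition~\ref{prop.complete} therefore gives
\[
U(A,y)\le\frac{8n}{\sqrt\gamma}=20\sqrt n\,\|E\|_F.
\]
The comparison with $H_0(A)$ follows from Proposition~\ref{prop.ellipsoid}.
\end{proof}

For a general matrix, Algorithm~\ref{the.algo} can replace Step 3 of the procedure in~\cite{Pena23}. It is applied to the block $A_B$ of rows that vanish on $P$, with $m=|B|$ and $n$ equal to the rank of $A_B$. The guarantees above then hold for the estimate of $H_0(A_B)$. They do not cover the other factors in the final bound of that procedure.

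\end{document}
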